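# Age of Information in the Erlang Loss System with General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the exact distributions of the age of information (AoI) and the peak AoI (PAoI) for a Poisson source whose updates share $c$ servers and are blocked when all servers are busy. The service time distribution is arbitrary with finite mean, so the system is the M/G/c/c queue. Earlier exact results for this system with $1<c<\infty$ require exponential service. The AoI is the minimum of $c$ explicit random variables, and each value of its distribution function takes $O(c^2)$ successive one-dimensional integrations. The PAoI follows from the AoI with $c$ and $c-1$ servers. For a given update rate, number of servers and mean service time, the AoI distribution determines the service distribution. For exponential service, we lower the known matrix-exponential order from $c^2+2c$ to $c+1+\sum_{m\le c}\lfloor c/m\rfloor$, which is minimal for the AoI at all but finitely many loads. The exact formulas extend to several sources when the other sources have phase-type service times. For a single source, we also give a series when the stalest update is preempted, and bounds under random preemption when the hazard rate is bounded and nonincreasing.

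## 1 Introduction

A monitor that relies on remotely processed sensor data needs recent results. The age of information (AoI) measures this as the time elapsed since the generation of the freshest delivered update, and the peak AoI (PAoI) records its values just before it drops [2, 3]. Parallel servers reduce the age, but they let updates overtake one another, which complicates the analysis.

In this paper, we study a pool of $c$ servers with Poisson updates and no waiting room. Akar and Ulukus [1] recently obtained the AoI and PAoI distributions of this system for exponential service times, using an absorbing Markov chain (AMC). Their Theorems 2 and 3 treat the non-preemptive policy, and they extend the construction to two preemptive policies and to several sources. They leave open the dependence of the age on the service distribution. They also leave open the case of phase-type service, for which their state space would be polynomial in $c$ with a degree that grows with the number of phases.

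General service times are well understood at the two extremes of $c$. For one server with blocking, the mean AoI is found in [4] and the distribution in [6, 7]. A general relation among AoI, PAoI and delay is given in [5]. For infinitely many servers, the mean AoI is found in [8] for exponential service and in [9] for general service.

For finite pools, the exact results closest to ours assume exponential service. The mean AoI is obtained in [10] for a preemptive pool and in [12] for a buffered pool of unreliable servers. The distribution is obtained in [11] for a blocking system that removes obsolete updates. The optimality of preemptive last-generated-first-served scheduling under exponential service is proved in [13].

Our contributions are as follows.

- We obtain the AoI and PAoI distributions of the single-source M/G/c/c system for every service distribution with finite mean (Theorems 2 and 3). This removes the exponential assumption from the two main theorems of [1].
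- For exponential service, we give a closed-form transform and reduce the matrix-exponential order from $c^2+2c$ to $c\ln c+O(c)$. For the AoI, our order is minimal at all but finitely many loads (Theorem 4).
- For a single source, we give an exact series when the stalest update is preempted. We also prove the stochastic ordering of the three policies observed numerically in [1], for all bounded nonincreasing hazard rates (Propositions 5 and 6).
- We extend the non-preemptive formulas to several sources. The source of interest has arbitrary service times and the others have phase-type service times. The fully general case follows as a limit (Theorem 7).
- We quantify the sensitivity of the single-source non-preemptive AoI to the service distribution, through two-sided bounds, a moment criterion and heavy-tail asymptotics (Theorem 8).

Section 2 collects preliminaries and Section 3 describes the model. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

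## 2 Preliminaries

### 2.1 Notation

The service time $S>0$ has distribution function $G$ and finite mean $1/\mu$. Atoms are allowed. We write $\bar G=1-G$, so that $\bar G(t)=1$ for $t\le0$. The equilibrium distribution is $G_e(t)=\mu\int_0^t\bar G(r)\,dr$. For an update rate $\lambda$, we put
$$a=\frac\lambda\mu,\qquad A(t)=\lambda\int_t^\infty\bar G(r)\,dr,\qquad Z_c=\sum_{n=0}^c\frac{a^n}{n!},\qquad B_c=\frac{a^c}{c!\,Z_c}.$$
The coefficient of $z^n$ in a power series $\phi$ is denoted by $[z^n]\phi$.

### 2.2 Known results

We use the following three standard results.

**(F1)** In the stationary M/G/c/c system, $n$ servers are busy with probability
$$y_n=\frac{a^n}{n!\,Z_c},\qquad 0\le n\le c. \tag{1}$$
Given $n$, the residual service times, in random order, are i.i.d. with law $G_e$ [14, 15]. By PASTA, an arrival sees the same law. Conditioned on admission, it therefore sees the stationary law of the system with $c-1$ servers.

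**(F2)** A distribution with a density and a rational Laplace transform is matrix-exponential (ME). Its *order* is the least dimension of a representation $\mathbf v e^{\mathbf Mx}\mathbf w$ of the density. It equals the degree of the denominator of the transform in lowest terms [16].

**(F3)** A subexponential distribution $H$ is long-tailed, meaning that $\bar H(x+y)\sim\bar H(x)$ for each $y$. Adding an independent nonnegative variable whose tail is $o(\bar H)$ leaves the tail asymptotically unchanged [17].

## 3 System Model

A source generates updates as a Poisson process of rate $\lambda$. The updates have i.i.d. service times with law $G$, and an update takes an idle server if there is one. We use the three policies of [1] for an arrival that finds the pool full:

- *Non-preemptive* (NP): the arrival is blocked.
- *Preempt at random* (PR): it replaces a uniformly chosen update in service.
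- *Preempt the stalest* (PS): it replaces the update with the earliest time stamp.

With several sources, an arrival may preempt only an update of its own source. Unless stated otherwise, there is one source and the policy is NP.

An update is delivered when its service ends. The AoI $\Delta(t)$ is $t$ minus the largest time stamp delivered by time $t$. A delivery is *successful* if it lowers the AoI.

Under every policy, the updates in service form a subset of those in the infinite-server system with the same input. That system empties infinitely often, so our system has a stationary ergodic version, which we use throughout. We write $\Delta$ for the stationary AoI and $\Phi$ for the AoI just before a typical successful delivery. Under NP with $c$ servers, $\bar F_c(x)=\mathbb P(\Delta>x)$ and $f_c$ is the density of $\Delta$. We set $\bar F_0\equiv1$.

## 4 Analytical Model

### 4.1 The frozen pool method

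Call an update *old* if it is in service at time $0$, and *fresh* if it is generated after time $0$. Let $T$ be the first delivery time of a fresh update of the source under study. Let $\mathbb P^0$ be the Palm law under which this source generates an update at time $0$. Let $D$ be the delivery time of that update, with $D=\infty$ if it is blocked or preempted.

The following lemma collects known relations. Its first part is an elementary duality, and a minimum of the same kind appears in the infinite-server formula of [9]. The other parts are versions of [5, Theorem 10] and [1, Lemma 1].

**Lemma 1.** *Under each policy and for any number of sources:*

1. *$\mathbb P(\Delta>x)=\mathbb P(T>x)$.*
2. *$\Delta$ has density $\lambda\,\mathbb P^0(D\le x<T)$.*
3. *$\mathbb P(\Phi>x)=\mathbb P^0(T>x\mid D<T)$.*

*Proof.* We have $\Delta(x)>x$ exactly when no update generated in $[0,x]$ has been delivered by time $x$. Stationarity gives part 1.

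The update generated at time $0$ is the freshest delivered update at time $x$ exactly when $D\le x<T$. At each time exactly one update has this role. Campbell's formula therefore gives $\mathbb E\varphi(\Delta)=\lambda\int\varphi(x)\mathbb P^0(D\le x<T)\,dx$, which is part 2.

Simultaneous deliveries have probability zero. So this update is successful exactly when $D<T$, and the next peak is then $T$. This is part 3. ∎

We always use the version of the density given in part 2.

Our method concerns NP. The *frozen pool* has the same input as the real pool, but an admitted fresh update keeps its server forever. Let $\tau_1<\dots<\tau_c$ be its admission times after time $0$. Let $S_1,\dots,S_c$ be the service times that these updates require.

The two pools agree until the first fresh update leaves the real pool, so $T=\min_k(\tau_k+S_k)$. The frozen pool never uses the $S_k$, so they are i.i.d. with law $G$ and independent of the $\tau_k$. Hence
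$$\mathbb P(T>x)=\mathbb E\prod_{k=1}^c\bar G(x-\tau_k). \tag{2}$$
This is why no elapsed service times have to be tracked. A fresh update contributes a factor that is known when it is admitted, and the old updates leave independently by (F1).

### 4.2 Non-preemptive policy

Fix $x>0$ and put $\lambda_m=\lambda\mathbf 1\{m>0\}$. For an array $u=(u_{m,j})_{m,j\ge0}$ of functions on $[0,x]$, define
$$(\mathcal Ku)_{m,j}(t)=\lambda\int_0^te^{-\lambda_m(t-r)}\big[\bar G(r)\,u_{m-1,j}(r)+\bar G(x-r)\,u_{m+1,j-1}(r)\big]\,dr,$$
where entries with a negative index are zero. Define arrays $w$ and $v$ by
$$w_{m,j}(t)=\mathbf 1\{j=0\}\,e^{-\lambda_mt}+(\mathcal Kw)_{m,j}(t), \tag{3}$$
$$v_{m,j}(t)=\int_{(0,t]}e^{-\lambda_m(t-r)}w_{m-1,j}(r)\,dG(r)+(\mathcal Kv)_{m,j}(t). \tag{4}$$
These are explicit recursions when read in order of increasing $j$, and then increasing $m$. The arrays do not depend on $c$. The $(c+1)(c+2)/2$ entries with $m+j\le c$ can be computed without the others.

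**Theorem 2.** *Consider the single-source NP system with any $G$ of finite mean.*

*(i) Draw $n$ from (1). Let $R_1\le\dots\le R_c$ be the ordered list of $c-n$ zeros and $n$ independent draws from $G_e$. Independently, let the $E_k$ be i.i.d. exponential with rate $\lambda$ and the $S_k$ be i.i.d. with law $G$. Then*
$$\Delta\overset d=\min_{1\le k\le c}(\tau_k+S_k),\qquad \tau_0=0,\quad \tau_k=\max(\tau_{k-1},R_k)+E_k. \tag{5}$$

*(ii) For every $x>0$,*
$$\bar F_c(x)=\frac1{Z_c}\sum_{i+j+m=c}\frac{A(x)^i}{i!}\,w_{m,j}(x),\qquad f_c(x)=\frac\lambda{Z_c}\sum_{i+j+m=c}\frac{A(x)^i}{i!}\,v_{m,j}(x). \tag{6}$$

*Proof.* (i) By (F1), the $R_k$ are the times at which the servers become free of old updates. After $k-1$ admissions, the frozen pool has an idle server at time $t$ exactly when $R_k\le t$. So $\tau_k$ is the first arrival after $\max(\tau_{k-1},R_k)$. The strong Markov property of the arrival process gives the recursion, and Lemma 1 gives (5).

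(ii) Let $M(t)$ be the number of idle servers in the frozen pool. It steps up when an old update leaves and down at an admission. We compute the contribution of each path of $M$ on $[0,x]$ to (2).

Suppose that $n$ servers are busy at time $0$, that old updates leave at times $r_1<\dots<r_l\le x$, and that $i=n-l$ old updates remain at time $x$. By (F1), this event has density
$$\frac{a^n}{n!\,Z_c}\cdot\frac{n!}{i!}\,\bar G_e(x)^i\prod_{q=1}^l\mu\bar G(r_q)=\frac1{Z_c}\,\frac{A(x)^i}{i!}\prod_{q=1}^l\lambda\bar G(r_q). \tag{7}$$
Given these departures, admissions occur with intensity $\lambda\mathbf 1\{M(r-)>0\}$. A set of $j$ admission times that keeps $M\ge0$ therefore has density $\lambda^j\exp(-\int_0^x\lambda_{M(r)}dr)$. By (2), an admission at time $r$ carries the further factor $\bar G(x-r)$.

Accordingly, consider paths $M:[0,t]\to\{0,1,\dots\}$ with steps $\pm1$ and any initial value. Give a path the product of the following weights:

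- $\lambda\bar G(r)\,dr$ for an up-step at time $r$;
- $\lambda\bar G(x-r)\,dr$ for a down-step at time $r$;
- $\exp(-\int_0^t\lambda_{M(r)}dr)$ for the whole path.

Consider the total weight of the paths that have $j$ down-steps and end at $m$. Splitting at the last step shows that this total satisfies (3), so it equals $w_{m,j}(t)$.

Such a path with $l$ up-steps starts at $m+j-l$. Thus $n=c-m-j+l$ and $i=c-m-j$, and the path is feasible exactly when $m+j\le c$. Summing over $m$ and $j$ gives the first formula in (6).

For the density, we use Lemma 1(2). Under $\mathbb P^0$, the update at time $0$ finds $n\le c-1$ busy servers with probability $y_n$, and (7) applies to their updates. Treat the update at time $0$ as one more old update, whose departure time has law $G$. The event $D\le x$ then adds exactly one marked up-step, of weight $dG(r)$.

Now $M(0)=c-1-n$, so again $i=c-m-j$. The last step of a marked path is either the marked step or an ordinary one. These two cases give the two terms of (4), and the second formula in (6) follows. ∎

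The recursion in (5) is that of a single-server queue with finitely many independent arrival times, a model studied in [18]. Here the released servers are the customers.

**Theorem 3.** *In the setting of Theorem 2, let $\theta_c=\int\bar F_{c-1}\,dG$. Then*
$$\mathbb P(\Phi>x)=\frac1{\theta_c}\left[\frac{f_c(x)}{\lambda(1-B_c)}+\int_{(x,\infty)}\bar F_{c-1}(r)\,dG(r)\right]. \tag{8}$$
*In particular,*
$$\mathbb E\Phi=\frac1{\theta_c}\left[\frac1{\lambda(1-B_c)}+\int r\,\bar F_{c-1}(r)\,dG(r)\right]<\infty. \tag{9}$$

*Proof.* Condition $\mathbb P^0$ on the admission of the update at time $0$. This event has probability $1-B_c$, and on it $D$ has law $G$.

Given $D=r$, the other $c-1$ servers form a loss system until time $r$. By (F1), that system starts in its stationary law. Lemma 1(1) shows that $T>r$ has conditional probability $\bar F_{c-1}(r)$. Hence $D<T$ has conditional probability $\theta_c$, which is positive because $\bar F_{c-1}(r)\ge e^{-\lambda r}$.

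The event $\{D<T,\ T>x\}$ is the disjoint union of $\{D\le x<T\}$ and $\{x<D<T\}$. By Lemma 1(2) and the preceding paragraph, their conditional probabilities are the two terms in the bracket of (8). Lemma 1(3) gives (8), and integration over $x$ gives (9). ∎

**Remark 1 (The case $c=1$).** Here (5) reads $\Delta\overset d=R_1+E_1+S_1$. Thus $\mathbb E\Delta=1/\lambda+1/\mu+\lambda\mathbb E[S^2]/(2+2a)$, in agreement with [4].

### 4.3 Exponential service times

We now sharpen the results of [1] in their own setting. Choose the time unit so that $\mu=1$. For a transform variable $s$, put
$$P_n=\prod_{l=1}^n(s+\lambda+c-l),\qquad \xi_n=\frac{Z_n}{P_n},\qquad \eta_n=\frac{(s+c-n)\lambda^n}{n!\,P_n}.$$
Define $\rho_j$ and $g_j$ by
$$\sum_{j\ge0}\rho_jz^j=\frac{\sum_{n\ge0}\xi_nz^n}{\sum_{n\ge0}\eta_nz^n},\qquad g_c=\frac1{s+c},\qquad g_j=\frac{1+\lambda g_{j+1}}{s+\lambda+j}\quad(0\le j<c).$$

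**Theorem 4.** *In the single-source NP system with exponential service of rate $1$:*

*(i) The transform $H_c(s)=\int_0^\infty e^{-sx}\bar F_c(x)\,dx$ is*
$$H_c(s)=g_0+\frac{\lambda^{c+1}}{Z_c}\sum_{j=0}^{c-1}\frac{\rho_j\,(g_j-g_{j+1})}{(c-j)!}. \tag{10}$$

*(ii) Both $\Delta$ and $\Phi$ are ME of order at most $L_c=c+1+\sum_{m=1}^c\lfloor c/m\rfloor$.*

*(iii) For each $c$, the order of $\Delta$ equals $L_c$ for all but finitely many $\lambda$.*

*Proof.* (i) The time $T$ is the absorption time of a chain whose state $(i,j)$ counts the old and the fresh updates in service. Put $m=c-i-j$. The index $i$ decreases at rate $i$, the index $j$ increases at rate $\lambda_m$, and absorption occurs at rate $j$. The chain starts at $(i,0)$ with probability $y_i$.

Write the Laplace transforms of the state probabilities as $\hat p_{i,j}=\lambda^{i+j}\psi_{m,j}/(i!\,Z_c)$. The forward equations become
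$$(s+c-m+\lambda_m)\,\psi_{m,j}=\mathbf 1\{j=0\}+\psi_{m+1,j-1}+\lambda\psi_{m-1,j}.$$
Use this recursion to define $\psi_{m,j}$ for all $m,j\ge0$, and let $\psi_m=\sum_j\psi_{m,j}z^j$. With $\psi_{-1}=0$,
$$(s+c-m+\lambda_m)\,\psi_m=1+z\psi_{m+1}+\lambda\psi_{m-1}. \tag{11}$$

Now let
$$\phi_m=\sum_{n\ge m}\frac{\lambda^{n-m}z^n}{(n-m)!\,P_n}.$$
Comparing coefficients shows that $(s+\lambda+c-m)\phi_m=z\phi_{m-1}+\lambda\phi_{m+1}$ for $m\ge1$. Multiply (11) by $\phi_m$ and sum over $m$. This is valid for formal series because $z^m$ divides $\phi_m$. Every $\psi_m$ with $m\ge1$ cancels, leaving
$$\psi_0\,[(s+c)\phi_0-\lambda\phi_1]=\sum_{m\ge0}\phi_m.$$
The bracket is $\sum\eta_nz^n$ and the right side is $\sum\xi_nz^n$. Hence $\psi_{0,j}=\rho_j$.

Let $\mathcal L$ be the subgenerator of the chain and put $g(i,j)=g_j$. Then $(s-\mathcal L)g=1$, except at the states $(c-j,j)$ with $j<c$, where it equals $1-\lambda(g_j-g_{j+1})$. Since $\hat p(s-\mathcal L)$ is the initial law, we have $\hat p(s-\mathcal L)g=g_0$. This gives $H_c=g_0+\lambda\sum_{j<c}\hat p_{c-j,j}(g_j-g_{j+1})$, which is (10).

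(ii) Put $\epsilon_m=s+\lambda+c-m$. Since $\eta_0=s+c$, the function $\rho_j$ is the sum of the terms
$$(-1)^b\,\frac{\xi_{n_0}\eta_{n_1}\cdots\eta_{n_b}}{(s+c)^{b+1}},\qquad n_0+\dots+n_b=j,\quad n_0\ge0,\quad n_1,\dots,n_b\ge1. \tag{12}$$
The factor $\epsilon_m$ occurs once in $P_n$ if $n\ge m$, and does not occur otherwise. So the denominator of $\rho_j$ divides $(s+c)^{j+1}\prod_m\epsilon_m^{\lfloor j/m\rfloor}$. The denominator of $g_j$ divides $(s+c)\prod_{m\le c-j}\epsilon_m$.

Since $\lfloor j/m\rfloor+\mathbf 1\{m\le c-j\}\le\lfloor c/m\rfloor$, the denominator of $H_c$ divides
$$\Gamma_c(s)=(s+c)^{c+1}\prod_{m=1}^c\epsilon_m^{\lfloor c/m\rfloor},$$
which has degree $L_c$. The transform of $f_c$ is $1-sH_c(s)$, so (F2) proves the claim for $\Delta$.

By (8), the transform of $\mathbb P(\Phi>x)$ is a linear combination of $1-sH_c(s)$ and $[H_{c-1}(1)-H_{c-1}(s+1)]/s$, where $H_0(s)=1/s$. The singularity at $s=0$ is removable, and $\Gamma_{c-1}(s+1)$ divides $\Gamma_c(s)$. This proves the claim for $\Phi$.

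(iii) Exclude $\lambda\in\{1,\dots,c\}$, so that the linear factors of $\Gamma_c$ are distinct. At each root of $\Gamma_c$, consider the Laurent coefficient of $H_c$ for the highest pole order that $\Gamma_c$ allows. It is a rational function of $\lambda$. It therefore suffices to show that it is nonzero for all small $\lambda>0$.

At $s=-c$, order $c+1$ arises only from $j=c-1$, with $n_0=0$ and $n_1=\dots=n_{c-1}=1$ in (12). Its coefficient is nonzero, because $\eta_1(-c)\ne0$ and $g_{c-1}-g_c=1/((s+c)\epsilon_1)$.

Now fix $m$, and put $q=c-m$ and $k=\lfloor c/m\rfloor$. All residues below are taken at $\epsilon_m=0$, where $s+c=m-\lambda$. All asymptotics are for $\lambda\to0$. Every Laurent coefficient of $\rho_j$ and of $g_j$ is $O(1)$. The recursion for $g_j$ shows that $g_j$ is regular for $j>q$, and that
$$\operatorname{Res}g_j=\frac{(-\lambda)^{q-j}}{(q-j)!}\,(1+O(\lambda)),\qquad j\le q. \tag{13}$$
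If $k=1$, then $\operatorname{Res}H_c=\operatorname{Res}g_0+O(\lambda^{c+1})$, which is nonzero by (13).

Suppose that $k\ge2$. For $n\ge m$ we have $\operatorname{Res}(1/P_n)=(-1)^{n-m}/((m-1)!\,(n-m)!)$. Hence, coefficientwise,
$$\sum_n\operatorname{Res}\xi_n\,z^n=\frac{z^me^{-z}}{(m-1)!}+O(\lambda),$$
$$\sum_n\operatorname{Res}\eta_n\,z^n=-\frac{\lambda^{m+1}z^m}{m!\,(m-1)!}\Big(1-\frac z{m+1}\Big)+O(\lambda^{m+2}).$$
Also, $\eta_n=O(\lambda)$ for $1\le n<m$.

Let $l=\lfloor j/m\rfloor\ge1$. The coefficient of $\epsilon_m^{-l}$ in $\rho_j$ comes from the terms of (12) with $l$ singular factors. The lowest power of $\lambda$ comes from a singular $\xi$, exactly $l-1$ singular $\eta$'s, and no other $\eta$. This coefficient is therefore
$$\frac{\lambda^{(m+1)(l-1)}}{(m!)^{2l-1}}\left([z^{j-lm}]\,e^{-z}\Big(1-\frac z{m+1}\Big)^{l-1}+O(\lambda)\right). \tag{14}$$

Two groups of indices contribute to the coefficient of $\epsilon_m^{-k}$ in the sum in (10). The indices $j\ge km$ contribute $O(\lambda^{(m+1)(k-1)})$. The indices $(k-1)m\le j\le q$ contribute (14) with $l=k-1$, multiplied by $\operatorname{Res}(g_j-g_{j+1})/(c-j)!$.

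By (13), this last residue tends to $1$ for $j=q$, to $-1$ for $j=q-1$, and to $0$ otherwise. The total coefficient is thus
$$\frac{\lambda^{(m+1)(k-2)}}{(m!)^{2k-2}}\left([z^{c-km}]\,e^{-z}\Big(1-\frac z{m+1}\Big)^{k-1}+O(\lambda)\right).$$
Replacing $z$ by $-z$ makes every coefficient of this series positive, so the leading term is nonzero. The term $g_0$ has only a simple pole and does not contribute. Hence $\Gamma_c$ is the reduced denominator for all but finitely many $\lambda$. ∎

### 4.4 Preemptive policies

Let $t_1<t_2<\cdots$ be the arrival times after time $0$, and put
$$\Pi(x)=\prod_{k\ge1}\bar G\big(\min(t_{k+c},x)-t_k\big).$$

**Proposition 5.** *For a single source under PS, with any $G$ of finite mean,*
$$\mathbb P(\Delta>x)=\mathbb E\,\Pi(x)=e^{-\lambda x}\sum_{n\ge0}\lambda^n\int_{0<t_1<\dots<t_n<x}\prod_{k=1}^n\bar G(t_{k+c}-t_k)\,dt_1\cdots dt_n,$$
*where $t_k=x$ for $k>n$ in the integral. With $S$ independent of the arrivals,*
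$$\mathbb P(\Phi>x)=\frac{\mathbb E[\mathbf 1\{S<t_c\}\,\Pi(\max(S,x))]}{\mathbb E[\mathbf 1\{S<t_c\}\,\Pi(S)]}.$$

*Proof.* Before time $T$, the fresh updates in service are the last $c$ arrivals, or all of them if there are fewer than $c$. This follows by induction, because PS preempts an old update before any fresh one.

Thus $T>x$ exactly when the service time of each update $k$ exceeds $\min(t_{k+c},x)-t_k$. So $\mathbb P(T>x\mid t_1,t_2,\dots)=\Pi(x)$, whatever the state at time $0$. Conditioning on the number of arrivals in $[0,x]$ gives the series.

In the same way, under $\mathbb P^0$ and before time $T$, the update at time $0$ is preempted at $t_c$ unless it has already finished. Hence $\{D<T\}=\{S<\min(t_c,T)\}$, where $S$ is its service time. Lemma 1 completes the proof. ∎

We have no exact formula for PR with general service. The next result bounds it by the two policies already solved. For one source and exponential service, its first inequality is an instance of the optimality result in [13].

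**Proposition 6.** *The ordering $\Delta^{\rm PS}\le_{\rm st}\Delta^{\rm PR}\le_{\rm st}\Delta^{\rm NP}$ holds in each of the following cases:*

*(a) there is one source, and $G$ has a bounded nonincreasing hazard rate $h$;*

*(b) there are any number of sources, and all service times are exponential.*

*Proof.* (a) Condition on the arrival times. Under PR, the intensity of $T$ at time $t$ is the sum of $h(t-t_k)$ over the fresh updates in service. This is at most the corresponding sum over the last $c$ fresh arrivals. The integral of the latter sum over $[0,x]$ is $-\log\Pi(x)$. So $\mathbb P(T>x)\ge\mathbb E\,\Pi(x)$, which is the first inequality.

For the second, start PR and NP empty, use the same arrivals, and pair their servers. Give each pair a common unit-rate Poisson process on $[0,\infty)\times[0,h(0)]$. An update with stamp $t_0$ completes at a point $(t,y)$ of this process if $y\le h(t-t_0)$. When NP admits an update, PR uses the paired server.

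We claim that the following holds for every pair at all times. If the NP server is idle, so is the PR server. If the NP server holds stamp $t_0$, then either the PR server holds a stamp at least $t_0$, or it is idle and PR has already delivered such a stamp.

Arrivals preserve the claim, since a new stamp exceeds all earlier ones. Completions preserve it, since the younger update has the larger hazard rate. So each NP delivery is matched, no later, by a PR delivery that is at least as fresh. Taking long-run time averages proves the inequality.

(b) Use the same arrivals for all three policies. List each source's stamps in service in decreasing order, and let the update of the same rank complete under all three. The lists of a given source then have equal lengths.

We claim that they are ordered entrywise, with PS largest and NP smallest. Deleting a common rank or inserting a new first entry preserves this order. At a full pool, PS deletes the last entry and PR deletes a random entry, and each then inserts the new stamp. NP does nothing. These operations are monotone in the list, and on a common list their results are ordered as claimed. The delivered stamps, and hence the ages, are therefore ordered. ∎

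### 4.5 Extension to multiple sources

Let source 1 have rate $\lambda$ and service law $G$, and let the policy be NP. The other sources merge into a Poisson stream of rate $\lambda'$. Its service law $G'$ is the rate-weighted mixture of their laws, and we assume that it has finite mean. In this subsection, put
$$\alpha(t)=\lambda\bar G(t)+\lambda'\bar G'(t),\qquad A(t)=\int_t^\infty\alpha(r)\,dr,\qquad a=A(0),$$
and define $Z_c$ and $B_c$ with this value of $a$.

Suppose first that $G'$ is phase-type with $p$ phases, initial vector $\boldsymbol\gamma$, subgenerator $\mathbf K$ and exit vector $\boldsymbol\kappa=-\mathbf K\mathbf 1$. The vector $\mathbf k$ counts the fresh updates of the other sources in each phase. We use the $\binom{c+p+2}{p+2}$ states $(m,j,\mathbf k)$ with $m+j+|\mathbf k|\le c$. Let $\mathbf Q_0$ be the generator with the following transitions out of $(m,j,\mathbf k)$.

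| To | Condition | Rate |
|---|---|---|
| $(m-1,j,\mathbf k+\mathbf e_q)$ | $m>0$ | $\lambda'\gamma_q$ |
| $(m,j,\mathbf k-\mathbf e_q+\mathbf e_{q'})$ | $q\ne q'$ | $k_qK_{qq'}$ |
| $(m+1,j,\mathbf k-\mathbf e_q)$ | | $k_q\kappa_q$ |

Put $\mathbf Q=\mathbf Q_0-\operatorname{diag}(\lambda_m)$. Let $\mathbf U$ and $\mathbf V$ be the 0–1 matrices of the moves to $(m+1,j,\mathbf k)$ and to $(m-1,j+1,\mathbf k)$, omitting moves that leave the state space. Let $\mathbf w_0$ be the indicator row vector of the states $(m,0,\mathbf 0)$.

For fixed $x$, put $\mathbf C(r)=\mathbf Q+\alpha(r)\mathbf U+\lambda\bar G(x-r)\mathbf V$, and solve the linear equations
$$\mathbf w(t)=\mathbf w_0+\int_0^t\mathbf w(r)\mathbf C(r)\,dr,\qquad \mathbf v(t)=\int_{(0,t]}\mathbf w(r)\mathbf U\,dG(r)+\int_0^t\mathbf v(r)\mathbf C(r)\,dr. \tag{15}$$
Let $\mathbf b$ be the column vector with entries $A(x)^i/i!$, where $i=c-m-j-|\mathbf k|$.

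**Theorem 7.** *Consider source 1 under NP, with $G$ and $G'$ of finite mean.*

*(i) If $G'$ is phase-type, then $\bar F_c(x)=\mathbf w(x)\mathbf b/Z_c$ and $f_c(x)=\lambda\,\mathbf v(x)\mathbf b/Z_c$.*

*(ii) For arbitrary $G'$, formulas (8) and (9) hold.*

*(iii) For arbitrary $G'$, the values $\bar F_c(x)$ and $f_c(x)$ are the limits of those in (i) along any phase-type sequence $G'_n$ that converges weakly to $G'$ with converging means.*

Such sequences always exist [19, Chapter III, Section 4].

*Proof.* (i) Apply (F1) to the superposition of all sources. The residual times have density $\alpha/a$, so (7) holds with $\alpha$ in place of $\lambda\bar G$. Freeze only the fresh updates of source 1, so that (2) still holds.

Between old departures, $(m,j,\mathbf k)$ is a Markov chain with generator $\mathbf Q+\lambda\mathbf V$. Including the factors in (2) changes this matrix to $\mathbf Q+\lambda\bar G(x-r)\mathbf V$. Let $\mathbf P(r,t)$ be the corresponding propagator. Each old departure applies $\mathbf U$. Summing over these departures gives
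$$Z_c\bar F_c(x)=\sum_{l=0}^c\int_{0<r_1<\dots<r_l<x}\mathbf w_0\,\mathbf P(0,r_1)\,\alpha(r_1)\mathbf U\cdots\alpha(r_l)\mathbf U\,\mathbf P(r_l,x)\,\mathbf b\;dr_1\cdots dr_l.$$
This is the variation-of-constants expansion of $\mathbf w(x)\mathbf b$. It terminates because $\mathbf U$ raises $m+j+|\mathbf k|$ and $\mathbf P$ preserves it.

As in Theorem 2, the density is obtained by inserting one marked departure $\mathbf U\,dG(r)$. The resulting sum is the expansion of $\mathbf v(x)\mathbf b$.

(ii) The proof of Theorem 3 uses only Lemma 1 and (F1). Both hold for the superposition.

(iii) By Scheffé's lemma, $\bar G'_n\to\bar G'$ in $L^1$. So the laws of the residual times at time $0$ converge in total variation. Couple the systems so that these residual times agree with probability tending to one. Use the same arrivals and the same source-1 service times, and let the other service times converge almost surely.

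There are finitely many arrivals in $[0,x]$, and almost surely none coincides with a departure. So, with probability tending to one, all admission decisions in $[0,x]$ agree. The events $\{T>x\}$ and $\{D\le x<T\}$ then agree as well, and Lemma 1 applies. ∎

Exponential $G'$ gives $O(c^3)$ equations, the same order as in [1], while $G$ remains arbitrary.

### 4.6 Discussion: sensitivity to the service distribution

The blocking probability depends on $G$ only through its mean. The AoI distribution, in contrast, retains all of $G$.

**Theorem 8.** *Consider the single-source NP system with fixed $\lambda$ and $c$.*

*(i) Let $G_1$ and $G_2$ have the same finite mean, and put $\delta(x)=\int_0^x|G_1(r)-G_2(r)|\,dr$. Then*
$$|\bar F_c^{(1)}(x)-\bar F_c^{(2)}(x)|\le2\lambda\,\delta(x),\qquad \delta(x)\le\frac{\exp(3e^{\lambda x})}{\lambda(1-B_c)}\int_0^x|f_c^{(1)}(r)-f_c^{(2)}(r)|\,dr.$$
*In particular, the two AoI distributions agree on $[0,x]$ if and only if $G_1=G_2$ on $[0,x)$.*

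*(ii) For $q>0$, we have $\mathbb E\Delta^q<\infty$ if and only if $\int_0^\infty x^{q-1}\bar G_e(x)^c\,dx<\infty$.*

*(iii) If $G_e$ is subexponential, then $\bar F_c(x)\sim B_c\,\bar G_e(x)^c$ as $x\to\infty$.*

*Proof.* (i) In (2), we change $G_1$ to $G_2$ in two steps.

First change the residual times. The product depends on a residual time $R$ only through $\min(R,x)$. The two laws of this variable are within $\mu\delta(x)$ in total variation. The mean number of residual times is at most $a$, so this step costs at most $\lambda\delta(x)$.

Next change the factors. The $\tau_k$ are among the Poisson arrival times, so this step costs at most
$$\mathbb E\sum_{\tau_k\le x}|G_1-G_2|(x-\tau_k)\le\lambda\delta(x).$$
This proves the first bound.

For the second bound, let $J(x,r)$ be the $\mathbb P^0$-probability that $T>x$, given that the update at time $0$ is admitted and has service time $r$. By Lemma 1,
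$$f_c(x)=\lambda(1-B_c)\int_{(0,x]}J(x,r)\,dG(r).$$
The function $J$ has three properties.

- The two-step argument above gives $|J_1(x,r)-J_2(x,r)|\le2\lambda\delta(x)$.
- It is $\lambda$-Lipschitz in $r$, since changing $r$ to $r'$ has no effect unless an arrival falls between them.
- It satisfies $J(x,x)\ge e^{-\lambda x}$, since $T>x$ when $[0,x]$ contains no fresh arrival.

Put $\varepsilon=(f_c^{(1)}-f_c^{(2)})/(\lambda(1-B_c))$. Integration by parts gives
$$\varepsilon(x)=J_1(x,x)(G_1-G_2)(x)-\int_0^x(G_1-G_2)(r)\,\partial_rJ_1(x,r)\,dr+\int_{(0,x]}(J_1-J_2)(x,r)\,dG_2(r).$$
Hence $\delta'(x)\le e^{\lambda x}\big(|\varepsilon(x)|+3\lambda\delta(x)\big)$ almost everywhere. By Gronwall's inequality,
$$\delta(x)\le\int_0^x\exp\big(\lambda r+3e^{\lambda x}-3e^{\lambda r}\big)|\varepsilon(r)|\,dr\le\exp(3e^{\lambda x})\int_0^x|\varepsilon(r)|\,dr.$$

(ii) In (5), we have $R_k\le\tau_k\le R_k+E$, where $E=E_1+\dots+E_c$. Let $Y=\min_k(R_k+S_k)$, which is independent of $E$. Then
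$$Y\le\Delta\le Y+E,\qquad \mathbb P(Y>x)=\sum_{n=0}^cy_n\,\mathbb P(R+S>x)^n\,\bar G(x)^{c-n}, \tag{16}$$
where $R$ has law $G_e$ and is independent of $S$. Since $\bar G_e(x/4)\ge(\mu x/4)\,\bar G(x/2)$, for $x\ge4/\mu$ we obtain
$$B_c\bar G_e(x)^c\le\mathbb P(Y>x)\le\big(\bar G_e(x/2)+\bar G(x/2)\big)^c\le\big(2\bar G_e(x/4)\big)^c.$$
All moments of $E$ are finite, so the criterion follows.

(iii) Since $G_e$ is long-tailed, $\mu\bar G(x)\le\bar G_e(x-1)-\bar G_e(x)=o(\bar G_e(x))$. By (F3) and (16), $\mathbb P(Y>x)\sim B_c\bar G_e(x)^c$.

Thus $Y$ is long-tailed, and there is a constant $C$ such that $\mathbb P(Y>x-y)\le Ce^{\lambda y/2}\,\mathbb P(Y>x)$ for all $x,y\ge0$. Since $\mathbb Ee^{\lambda E/2}<\infty$, dominated convergence gives $\mathbb P(Y+E>x)\sim\mathbb P(Y>x)$. The bounds in (16) complete the proof. ∎

## 5 Numerical Results

All values below are evaluations of the formulas above, for a single source under NP.

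**Example 1.** Let $S=d$ be deterministic. Then (5) reduces to $\Delta\overset d=d+R_1+E_1$, where $\mathbb P(R_1>t)=B_c(1-t/d)^c$ for $0\le t\le d$. Together with (9), this gives
$$\mathbb E\Delta=d+\frac1\lambda+\frac{B_c\,d}{c+1},\qquad \mathbb E\Phi=d+\frac1{\lambda(1-B_c)}.$$
The table compares this mean AoI with the exponential value $H_c(0)$, for $\lambda=\mu=1$.

| $c$ | 1 | 2 | 3 |
|---|---|---|---|
| Deterministic | 2.2500 | 2.0667 | 2.0156 |
| Exponential | 2.5000 | 1.8875 | 1.7548 |

Deterministic service is better with one server, and the ranking reverses with two. This is consistent with [9], where deterministic service is shown to be worst for infinitely many servers. For exponential service and $c=2$, formulas (10) and (9) give $\mathbb E\Delta=151/80$ and $\mathbb E\Phi=59/26$. The AMC of [1] gives the same values.

**Example 2.** For $c=2$, $10$ and $100$, the single-source AMC of [1] has $8$, $120$ and $10200$ transient states. The corresponding orders in Theorem 4 are $6$, $38$ and $583$.

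**Example 3.** Let $\bar G(x)=(1+x/b)^{-\beta}$ with $\beta>1$. Theorem 8 gives $\mathbb P(\Delta>x)\sim B_c(x/b)^{-c(\beta-1)}$, and the mean AoI is finite exactly when $c(\beta-1)>1$. For $\beta=1.1$, a finite mean AoI requires eleven servers at every load, however small the blocking probability. By (9), the mean PAoI is already finite with one server.

## 6 Conclusions

We obtained the exact AoI and PAoI distributions of the single-source Erlang loss system with blocking, for every service distribution with finite mean. The method freezes fresh updates in their servers, which removes the need to track elapsed service times. It also handles several sources, exactly when the other sources have phase-type service and as a limit otherwise. For exponential service, we identified the minimal ME order of the single-source AoI at all but finitely many loads.

Three problems remain open. The first is an exact formula for PR with general service. The second is the multi-source preemptive system with non-exponential service. The third is a finite formula for NP when every source has an arbitrary service distribution.
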